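\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\fin}{~\rule{1mm}{2mm}\par\medskip}
\newcommand{\Mo}{\mathbb{M}}
\newcommand{\To}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dom}{\operatorname{dom}}

\title{Smooth boundary controls in viscoelasticity with fractional memory: the critical Gevrey order is three}
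\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We consider a wave equation with memory, initially at rest and controlled in the Dirichlet condition on a time interval $[0,T]$. The kernel is a generalized power series of exponential type with at least one noninteger exponent; it is continuous if the memory acts on the laplacian. A control is called smooth if it belongs to every $H^k_0(0,T;L^2(\Gamma))$, and a target is called regular if it belongs to the domain of every power of the Dirichlet laplacian. We prove that a nonzero smooth control which reaches a regular target cannot be $O(\exp(-c/\sqrt{T-t}))$, and so it cannot be of Gevrey order $3$. Both exponents are optimal as soon as the wave equation without memory is exactly controllable in a time less than $T$. In that case every regular target is reached by a smooth control which is $O(\exp(-(T-t)^{-\gamma}))$, for any given $\gamma<1/2$, and for $\sigma>3$ the Gevrey vectors of order $\sigma$ of the laplacian are reached by smooth controls of Gevrey order $\sigma$.

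\section{Introduction}

A boundary control has to be switched on and then switched off, and in applications both should be done gently. For the wave equation this is no restriction: Ervedoza and Zuazua~\cite{EZ} construct controls which are as smooth as the target and vanish near the ends of the time interval (see~\cite{DL} for interior controls). A material with memory is different, because at the final time it still feels the past displacement of its boundary. Pandolfi~\cite{P} discovered that this interferes with regularity. Here we determine, for kernels of fractional type, how smooth a control can be on the Gevrey scale and how fast it can be switched off.

We study the equation considered in~\cite{P},
\begin{equation}\label{eq:one}
w''=\Delta w+bw+\int_0^tK(t-s)w(s)\dd s ,
\end{equation}
together with the viscoelastic equation in its original form,
\begin{equation}\label{eq:two}
w''=\Delta w+\int_0^tK(t-s)\Delta w(s)\dd s .
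\end{equation}
The space variable ranges in a bounded domain $\Omega\subset\mathbb{R}^d$ of class $C^2$, and $b\in\mathbb{R}$. The control $f$ acts on a nonempty relatively open set $\Gamma\subseteq\partial\Omega$:
\[
w(0)=w'(0)=0,\qquad w=f\ \mbox{ on }\Gamma,\qquad w=0\ \mbox{ on }\partial\Omega\setminus\Gamma .
\]
A time $T>0$ is fixed, and we say that $f$ \emph{reaches} the target $(\xi,\eta)$ if $(w(T),w'(T))=(\xi,\eta)$. Let $U=L^2(\Gamma)$ and let $\cA=(-\Delta)^{1/2}$, with Dirichlet conditions. We use the following spaces.
\begin{itemize}
\item $X_k=\dom\cA^k\times\dom\cA^{k-1}$, where $X_0=L^2(\Omega)\times H^{-1}(\Omega)$. The \emph{regular targets} are the elements of $X_\infty=\bigcap_kX_k$.
\item $X^\sigma$, $\sigma\geq1$, consists of the pairs whose components belong to $\dom\exp(a\cA^{1/\sigma})$ for some $a>0$. It contains the finite combinations of eigenfunctions.
\item $\cD=\bigcap_kH^k_0(0,T;U)$ is the space of \emph{smooth controls}. They vanish with all their derivatives at $0$ and at $T$.
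\item $\cD^\sigma$ consists of the $f\in\cD$ of Gevrey order $\sigma$: for some $C$ we have $\|f^{(j)}(t)\|\le C^{j+1}(j!)^\sigma$ for all $j$ and $t$.
\end{itemize}

For controllability with square integrable controls we refer to~\cite{Pbook,Psharp}. The closest earlier result on smoother controls is the following one. Its case $k=1$, $d=1$ goes back to~\cite{PT}.

\begin{Theorem}[Pandolfi~\cite{P}]\label{th:P}
Consider~\eqref{eq:one} with a continuous kernel. Let $\Gamma$ and $T$ be as in~\cite[Theorem~2]{P}, so that square integrable controls reach all of $X_0$. For $k=1,2$ the controls in $H^k_0(0,T;U)$ reach precisely the targets in $X_k$. For $k\geq3$ the memory can cause such a control to reach a state outside $X_k$.
\end{Theorem}

The last statement says that some smooth controls give irregular states. It does not decide whether a regular target can be reached by a well chosen smooth control, nor how smooth that control can be. We answer both questions for the following kernels. We write $\alpha!$ for the value of Euler's gamma function at $\alpha+1$.

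\begin{Definition}\label{def:frac}
The kernel $K$ is \emph{fractional} if
\[
K(t)=\sum_jA_j\frac{t^{\alpha_j}}{\alpha_j!},\qquad \sum_j|A_j|r^{-\alpha_j}<\infty\ \mbox{ for some }r>0,
\]
where the $A_j$ are real and nonzero, the exponents $-1<\alpha_1<\alpha_2<\cdots$ are finite in number or tend to $+\infty$, and at least one of them is not an integer. For Eq.~\eqref{eq:two} we also require $\alpha_1\geq0$, so that $K$ is continuous.
\end{Definition}

Examples are $t^\alpha e^{-at}$ with $\alpha$ not an integer ($\alpha>-1$ for~\eqref{eq:one}, $\alpha>0$ for~\eqref{eq:two}) and, for $0<\alpha<1$, the Mittag-Leffler kernel $E_\alpha(-t^\alpha)$ and the Kohlrausch kernel $\exp(-t^\alpha)$. Any of these may be multiplied by a nonzero constant and added to a finite sum of exponentials.

Our first result is a lower bound for the control near the final time.

\begin{Theorem}\label{th:lower}
Consider~\eqref{eq:one} or~\eqref{eq:two} with a fractional kernel, and let $\Gamma$ and $T$ be arbitrary. Let $f\in\cD$ reach a target in $X_\infty$. If, for some $C,c>0$,
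\begin{equation}\label{eq:fast}
\|f(t)\|\le C\exp\left(-\frac{c}{\sqrt{T-t}}\right),\qquad 0\le t<T,
\end{equation}
then $f=0$. In particular, no nonzero control in $\cD^3$ reaches a regular target.
\end{Theorem}

The second result shows that neither exponent can be improved.

\begin{Theorem}\label{th:upper}
Consider~\eqref{eq:one} or~\eqref{eq:two} with a fractional kernel. Assume that, for some $T_0<T$, the equation $u''=\Delta u$ is exactly controllable in $X_0$ at time $T_0$ with controls in $L^2(0,T_0;U)$. Fix $\sigma_0>3$. There is a bounded linear map $(\xi,\eta)\mapsto f$ from $X_0$ to $L^2(0,T;U)$ such that $f$ reaches $(\xi,\eta)$ and:
\begin{enumerate}
\item if $(\xi,\eta)\in X_k$, $k\in\mathbb{N}$, then $f\in H^k_0(0,T;U)$; hence $f\in\cD$ if the target is regular;
\item if $(\xi,\eta)\in X^\sigma$ and $\sigma\geq\sigma_0$ then $f\in\cD^\sigma$;
\item $\|f(t)\|=O\big(\exp(-(T-t)^{-1/(\sigma_0-1)})\big)$ as $t\to T$.
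\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
Let $K$, $\Gamma$ and $T$ be as in Theorem~\ref{th:upper}.
\begin{enumerate}
\item A nonzero target in $X^\sigma$ is reached by some $f\in\cD^\sigma$ if and only if $\sigma>3$.
\item Let $\gamma>0$. A nonzero regular target is reached by some $f\in\cD$ with $\|f(t)\|=O(\exp(-(T-t)^{-\gamma}))$ if and only if $\gamma<1/2$.
\end{enumerate}
\end{Corollary}

\begin{Remark}{\rm
\begin{enumerate}
\item For the wave equation every $\sigma>1$ and every $\gamma$ are possible (see the Appendix). So a fractional memory, however weak, moves the critical Gevrey order from $1$ to $3$. The new value does not depend on the exponents $\alpha_j$ or on the dimension.
\item The obstruction found in~\cite{P} comes from the boundary value $\int_0^TK(T-t)f(t)\dd t$. Its vanishing is the first of the infinitely many compatibility conditions which we study. The reduction to a moment problem also follows~\cite{P,Pbook}.
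\item Singularities of the Laplace transform of the kernel are a known obstacle to bringing a system permanently to rest~\cite{IP}; see also~\cite{LZ} for fractional time derivatives. In our problem the state is prescribed only at the instant $T$, and under the assumption of Theorem~\ref{th:upper} every target can be reached.
\item The exponent $1/2$ has a classical origin. Take~\eqref{eq:one} with $b=0$, $K=t^\alpha$, and discard the terms of the compatibility conditions which are nonlinear in $K$. What remains is $\int_0^Ts^{\alpha-k}f(T-s)\dd s=0$, $k\geq0$. This is a Stieltjes moment problem in $1/s$, for which $1/2$ separates Hardy's uniqueness theorem from the standard counterexamples~\cite{H,ST}; see~\cite{D,DJS} for the theory in Gelfand--Shilov spaces. We borrow from that theory the use of Cauchy integrals and of the function $\exp(-(-u)^\rho)$. The true conditions contain all the convolution powers of $K$, and they are not the moments of a single function. Most of our work goes into this point.
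\end{enumerate}}
\end{Remark}

\subsection{Preliminaries}

The positive constants $C$, $c$ may change from line to line. We work with complex controls; for a real target one takes the real part. A hat denotes the Laplace transform, $\gamma_1$ is the exterior normal derivative, and $\langle u,v\rangle=\int_\Gamma uv\dd\Gamma$.

We often use the following elementary fact. For $\rho>0$ and $r\geq1$, a bound of the form $Ce^{-cr^\rho}$ is equivalent to a family of bounds $C^{k+1}(k!)^{1/\rho}r^{-k}$, $k\geq0$. For example, Taylor's formula gives, for $\sigma>1$,
\begin{equation}\label{eq:taylor}
f\in\cD^\sigma\ \Longrightarrow\ \|f(t)\|\le C\exp\big(-c(T-t)^{-1/(\sigma-1)}\big).
\end{equation}
So the last assertion of Theorem~\ref{th:lower} follows from the first.

Let $\{\phi_n\}_{n\geq1}$ be a real orthonormal basis of $L^2(\Omega)$ with $\cA\phi_n=\lambda_n\phi_n$; we have $\lambda_n\asymp n^{1/d}$. As usual, $w=\sum w_n(t)\phi_n$ is defined by the scalar equations obtained when $w$ is replaced by $w_n$ and $\Delta w$ by $-\lambda_n^2w_n-\langle f,\gamma_1\phi_n\rangle$. Thus
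\begin{equation}\label{eq:modal}
\hat w_n(p)=-\frac{\langle\hat f(p),\gamma_1\phi_n\rangle}{q(p)+\lambda_n^2},
\end{equation}
where $q(p)=p^2-b-\hat K(p)$ for~\eqref{eq:one} and $q(p)=p^2/(1+\hat K(p))$ for~\eqref{eq:two}.

In the second case we multiply $w$ and $f$ by $e^{-at}$, with $a=K(0)/2$. This replaces $q(p)$ by $q(p+a)$, which we call $q(p)$ from now on. The target becomes $e^{-aT}(\xi,\eta-a\xi)$, so all our classes of targets and controls are preserved.

The series $\hat K(p)=\sum A_jp^{-\alpha_j-1}$ converges for large $|p|$ on the Riemann surface of the logarithm, and
\[
\hat K(re^{i\pi})-\hat K(re^{-i\pi})=2i\sum_jA_j\sin(\pi\alpha_j)\,r^{-\alpha_j-1}.
\]
Let $\alpha$ be the least noninteger exponent. Put $\beta=\alpha+1$ for~\eqref{eq:one} and $\beta=\alpha-1$ for~\eqref{eq:two}, so that $\beta>-1$. In both cases $q$ is holomorphic for large $|p|$, $|\arg p|<4\pi$, and there are $\epsilon\in(0,1)$ and $\kappa\neq0$ such that
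\begin{align}
q(p)&=p^2+O(|p|^{1-\epsilon}),&&|\arg p|<4\pi,\label{eq:Q1}\\
J(r):=q(re^{i\pi})-q(re^{-i\pi})&=\kappa r^{-\beta}\big(1+O(|r|^{-\epsilon})\big),&&|\arg r|<3\pi.\label{eq:Q2}
\end{align}
Nothing else about the memory will be used.

We fix $R>2$ so large that these properties hold for $|p|,|r|\geq R-1$, with $|q(p)-p^2|\le|p|/4$ and $|J(r)|\geq|\kappa||r|^{-\beta}/2$. We denote by $m$ the integer such that $\beta+1\le m<\beta+2$. The Hankel contour $H$ comes from infinity along $\arg p=-\pi$, follows $|p|=R$ counterclockwise, and leaves along $\arg p=\pi$. Finally, $\Sigma=\{|p|\le3R\}\cup(-\infty,0]$.

\section{Moment problem and compatibility conditions}

From now on $n\in\mathbb{Z}\setminus\{0\}$, with $\lambda_{-n}=-\lambda_n$, $\phi_{-n}=\phi_n$, $w_{-n}=w_n$, and $\Psi_n=\gamma_1\phi_n/|\lambda_n|\in U$. We reverse time and put
\[
g(s)=f(T-s),\qquad F(p)=\int_0^Te^{ps}g(s)\dd s,\qquad F^*_n=\max_{|p-i\lambda_n|\le1}|\langle F(p),\Psi_n\rangle| .
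\]
We call $F$ the \emph{transform} of $g$. In the half-plane $\re p\le3R$, integration by parts shows that $F$ is rapidly decreasing if $g\in\cD$, and is $O(\exp(-c|p|^{1/\sigma}))$ if $g\in\cD^\sigma$.

Define $\zeta_n$ and $\zeta_0$ by $\hat\zeta_n=1/(q+\lambda_n^2)$ and $\hat\zeta_0=1/q$. Each of these transforms is $p^{-2}+O(|p|^{-3-\epsilon})$. So the functions are of class $C^2$, with value $0$ and derivative $1$ at the origin. Let $Z_n=\zeta_n'+i\lambda_n\zeta_n$. By~\eqref{eq:modal},
\[
-\frac{w_n'(T)+i\lambda_nw_n(T)}{|\lambda_n|}=(\Mo g)_n:=\int_0^TZ_n(s)\langle g(s),\Psi_n\rangle\dd s .
\]
The left side identifies targets with sequences $\bc=\{c_n\}$. A target is in $X_k$ if and only if $\{|\lambda_n|^kc_n\}\in l^2$. It is in $X^\sigma$ if and only if $\{\exp(a|\lambda_n|^{1/\sigma})c_n\}\in l^2$ for some $a>0$.

We need two standard facts (see~\cite{L,TW}).
\begin{itemize}
\item The moment operator of the wave equation, $(\Mo_Eg)_n=\langle F(i\lambda_n),\Psi_n\rangle$, is bounded from $L^2(0,T;U)$ to $l^2$. In particular $\{\Psi_n\}$ is bounded. Exact controllability of the wave equation at time $T$ means that $\Mo_E$ is onto.
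\item The harmonic extension of $v\in U$ (with zero data outside $\Gamma$) has Fourier coefficients $-\lambda_n^{-1}\langle v,\Psi_n\rangle$, $n\geq 1$, and defines a bounded injective map $U\to L^2(\Omega)$. A harmonic function in $H^1_0(\Omega)$ is zero. Hence
\begin{equation}\label{eq:dir}
\|\{\lambda_n^{-1}\langle v,\Psi_n\rangle\}\|_{l^2}\le C\|v\|,\qquad \{\langle v,\Psi_n\rangle\}\in l^2\ \Longrightarrow\ v=0 .
\end{equation}
\end{itemize}

Let $H_n=H$ if $|\lambda_n|\geq2R$. For the finitely many other indices let $H_n$ be the Hankel contour of radius $3R$. Put
\[
Y_ng=\frac1{2\pi i}\int_{H_n}\frac{p+i\lambda_n}{q(p)+\lambda_n^2}F(p)\dd p\in U .
\]

\begin{Lemma}\label{le:rep}
We have $\|Z_n\|_{C^m[0,T]}\le C|\lambda_n|^m$. For $g\in L^2(0,T;U)$ we have $\|\{F_n^*\}\|_{l^2}+\|\Mo g\|_{l^2}\le C\|g\|$ and
\begin{equation}\label{eq:split}
\big|(\Mo g)_n-(\Mo_Eg)_n-\langle Y_ng,\Psi_n\rangle\big|\le C|\lambda_n|^{-\epsilon}(F_n^*+F^*_{-n}).
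\end{equation}
\end{Lemma}

\Proof Outside the discs $|p\mp i\lambda_n|<1/2$ we have $|p^2+\lambda_n^2|\geq|p|/2$. So, if moreover $|p|\geq R$, then $|q(p)-p^2|\le|p^2+\lambda_n^2|/2$. In particular
\begin{equation}\label{eq:onH}
|q(p)+\lambda_n^2|\geq c(|p|^2+\lambda_n^2)\quad\mbox{on }H_n .
\end{equation}
Let $|\lambda_n|\geq2R$. By Rouch\'e's theorem $q+\lambda_n^2$ has exactly two zeros $p_{\pm n}$ in $|p|\geq R$, $|\arg p|\le\pi$, one in each disc. By~\eqref{eq:Q1}, $p_n=i\lambda_n+O(|\lambda_n|^{-\epsilon})$. Deforming the Bromwich line we obtain, for $s>0$,
\begin{equation}\label{eq:Zn}
Z_n(s)=\varrho_n^+e^{p_ns}+\varrho_n^-e^{p_{-n}s}+\frac1{2\pi i}\int_{H_n}\frac{p+i\lambda_n}{q(p)+\lambda_n^2}e^{ps}\dd p ,
\end{equation}
where $\varrho_n^\pm=(p_{\pm n}+i\lambda_n)/q'(p_{\pm n})$. Hence $|\varrho_n^+-1|+|\varrho_n^-|\le C|\lambda_n|^{-\epsilon}$. For $|\lambda_n|<2R$ the formula holds without the two exponentials.

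By~\eqref{eq:Q2} and~\eqref{eq:onH}, the values of the fraction at $p=re^{\pm i\pi}$ differ by $O(r^{-\beta}(r+|\lambda_n|)^{-3})$. Since $m<\beta+2$, the integral in~\eqref{eq:Zn} is bounded in $C^m[0,T]$ uniformly in $n$. This gives the first assertion. Since $\beta>-1$, the same integral is uniformly $O(1/|\lambda_n|)$, and~\eqref{eq:dir} gives $\|\{\langle Y_ng,\Psi_n\rangle\}\|_{l^2}\le C\|g\|$.

Taylor's expansion of $F$ at $i\lambda_n$ shows that $F_n^*\le\sum_k|(\Mo_E(s^kg))_n|/k!$, so that $\|\{F^*_n\}\|_{l^2}\le C\|g\|$. Finally we insert~\eqref{eq:Zn} in the definition of $\Mo$ and estimate $\langle F(p_n)-F(i\lambda_n),\Psi_n\rangle$ by Cauchy's inequality. This proves~\eqref{eq:split} and hence the boundedness of $\Mo$.\fin

Suppose that $F$ is rapidly decreasing on $H$. For $k=2j+\nu$, with $j\geq0$ and $\nu\in\{0,1\}$, we define
\[
L_kg=-\frac1{j+1}\int_H(-p)^\nu q(p)^{j+1}F(p)\dd p .
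\]
We say that $g$ is \emph{compatible} if $L_kg=0$ for every $k\geq0$. These definitions, and the symbol $\cD$, are used for scalar functions too.

\begin{Lemma}\label{le:comp}
\begin{enumerate}
\item If $g\in\cD$ and $\Mo g$ corresponds to a regular target, then $g$ is compatible.
\item Let $\rho\in(0,1)$ and $c>0$. There are $C,c'>0$ such that, if $g$ is compatible and $\|F(p)\|\le Ne^{-c|p|^\rho}$ on $\Sigma$, then $\|Y_ng\|\le CNe^{-c'|\lambda_n|^\rho}$.
\end{enumerate}
\end{Lemma}

\Proof We use the identity
\[
\frac1{q+\lambda^2}=\sum_{j<k}\frac{(-q)^j}{\lambda^{2j+2}}+\frac{(-q)^k}{\lambda^{2k}(q+\lambda^2)} .
\]
Together with~\eqref{eq:onH} it gives, for $|\lambda_n|\geq2R$,
\begin{equation}\label{eq:expY}
\Big\|Y_ng-\sum_{l=1}^{2k}\lambda_n^{-l}v_l\Big\|\le C|\lambda_n|^{-2k-1}\int_H|q|^k\|F\|\,|\mathrm{d}p| ,
\end{equation}
where $v_{2j+1}=\frac1{2\pi}\int_H(-q)^jF\dd p$ and $v_{2j+2}=\frac1{2\pi i}\int_Hp(-q)^jF\dd p$. As $F$ is entire, $v_1=v_2=0$. So $g$ is compatible exactly when all the $v_l$ vanish.

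In item~2 the integral in~\eqref{eq:expY} is at most $NC^{k+1}(k!)^{2/\rho}$, and we minimize over $k$. For $|\lambda_n|<2R$ the estimate is immediate.

In item~1 the sequences $(\Mo g)_n$ and $F_n^*$ are rapidly decreasing. By~\eqref{eq:split}, so is $\langle Y_ng,\Psi_n\rangle$. Suppose that $v_l$ is the first nonzero coefficient. Then, for every large $k$,
\[
\langle v_l,\Psi_n\rangle=-\sum_{j=l+1}^{2k}\lambda_n^{l-j}\langle v_j,\Psi_n\rangle+O(|\lambda_n|^{l-2k-1}).
\]
The right side is in $l^2$ by the first part of~\eqref{eq:dir}. The second part gives $v_l=0$, a contradiction.\fin

To study compatibility we combine the two rays of $H$. For $0\le\tau\le1$ let
\[
q_\tau(r)=\tau q(re^{i\pi})+(1-\tau)q(re^{-i\pi})=r^2+O(|r|^{1-\epsilon}).
\]
Then $\partial_\tau q_\tau=J$ and $F(-r)=\hat g(r)$. Therefore, for $k=2j+\nu$,
\begin{equation}\label{eq:Lk}
L_kg=\int_R^\infty\left[r^\nu\int_0^1q_\tau(r)^j\dd\tau\right]J(r)\hat g(r)\dd r+L_k^0g ,
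\end{equation}
where the contribution of the circle satisfies $\|L^0_kg\|\le C^{k+1}\max_{|p|=R}\|F(p)\|$.

\section{Lack of controllability with controls of class $\cD^3$}

In this section a function is called \emph{small} if it is $O(\exp(-c/\sqrt{|x|}))$ as $x\to0$, for some $c>0$. Let $f$ be as in Theorem~\ref{th:lower}. For every $v\in U$ the function $\langle g(\cdot),v\rangle$ is small by~\eqref{eq:fast} and compatible by Lemma~\ref{le:comp}. So the theorem reduces to the following statement.

\begin{Lemma}\label{le:uniq}
A scalar function $g\in\cD$ which is small and compatible is zero.
\end{Lemma}

The idea is that the conditions with even $k$ and those with odd $k$ concern two different Volterra transforms of one function. Each family produces a function which is small in the upper and lower half-planes. A half-plane is too narrow to force such a function to vanish. After inverting the two Volterra operators, however, the jumps across the positive axis cancel, and we obtain a sector of opening $2\pi$.

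\medskip
\Proof \emph{Step 1: a change of variable.} We extend $g$ by zero. Landau's inequality $\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty$ on $(-\infty,s]$, used repeatedly, shows that all the derivatives of $g$ are small. Let
\[
y(s)=\frac1{(\beta+1)!}\int_0^s(s-t)^{\beta+1}g''(t)\dd t .
\]
The function $y$ is smooth. Both $y$ and $y'$ are small and grow at most polynomially, and $\hat y(r)=r^{-\beta}\hat g(r)$.

We have $\sqrt{q_\tau(r)}=r+O(|r|^{-\epsilon})$ for $|\arg r|<3\pi$. By Rouch\'e's theorem there is $R_1\geq R+2$ such that this map has a holomorphic inverse $r_\tau(z)$ near the set $|z|\geq R_1$, $|\arg z|\le2\pi$. The inverse is continuous in $\tau$ and satisfies
\[
|r_\tau(z)-z|\le1,\qquad |r_\tau(z)-z|+|r_\tau'(z)-1|\le C|z|^{-\epsilon}.
\]

Put $R_2=2R_1+2$. For each $\tau$ we deform the path $[R,\infty)$ in~\eqref{eq:Lk} into the segment from $R$ to $r_\tau(R_2)$, followed by the curve $r_\tau([R_2,\infty))$. This is allowed because $\hat g$ decreases rapidly in the right half-plane. The segment contributes $O(C^{k+1})$. So compatibility implies
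\begin{equation}\label{eq:mom}
\left|\int_{R_2}^\infty z^kG_\nu(z)\dd z\right|\le C^{k+1}\qquad\mbox{if }k\equiv\nu\pmod2 ,
\end{equation}
where $G_\nu$ is the rapidly decreasing function
\[
G_\nu(z)=\frac1\kappa\int_0^1\Big(\frac{r_\tau}{z}\Big)^\nu J(r_\tau)\hat g(r_\tau)r_\tau'\dd\tau=\int_0^\infty\big(1+S_\nu(z,s)\big)e^{-zs}y(s)\dd s
\]
and
\[
S_\nu(z,s)=\int_0^1\frac{r_\tau^\beta J(r_\tau)}{\kappa}\Big(\frac{r_\tau}z\Big)^\nu r_\tau'\,e^{(z-r_\tau)s}\dd\tau-1 .
\]
The function $S_\nu$ is holomorphic in $z$ and entire in $s$. By~\eqref{eq:Q2},
\[
|S_\nu(z,s)|\le C|z|^{-\epsilon}e^{|s|},\qquad |z|\geq R_1,\quad|\arg z|\le2\pi,\quad s\in\mathbb{C}.
\]

\emph{Step 2: two Volterra operators.} For $t\neq0$, $|\arg t|\le\pi$, let
\[
B_\nu(t,s)=\frac1{2\pi i}\int e^{zt}S_\nu(z,s)\dd z .
\]
The path consists of the rays $\arg z=\mp\pi-\arg t$, joined counterclockwise by an arc of radius $R_1+1/|t|$. By Cauchy's theorem it can be kept fixed when $t$ varies slightly. So $B_\nu$ is holomorphic in $t$ and entire in $s$. Direct estimation, with Cauchy's inequality in $s$, gives
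\begin{equation}\label{eq:B}
|B_\nu(t,s)|+|\partial_sB_\nu(t,s)|\le C|t|^{\epsilon-1}e^{2R_1|t|+|s|}.
\end{equation}
If we use the radius $R_1$ instead, Fubini's theorem and Cauchy's formula give $\int_0^\infty e^{-zt}B_\nu(t,s)\dd t=S_\nu(z,s)$ for real $z\geq R_2$.

We define, integrating along the segment from $0$ to $x$,
\[
(V_\nu u)(x)=\int_0^xB_\nu(t,x-t)u(x-t)\dd t ,
\]
and we put $y_\nu=y+V_\nu y$ on $[0,\infty)$. By~\eqref{eq:B}, $y_\nu$ is of class $C^1$. Both $y_\nu$ and $y_\nu'$ are small, and they are $O(e^{(R_2-1)s})$ at infinity. Moreover $\hat y_\nu(z)=G_\nu(z)$ for $z\geq R_2$.

\emph{Step 3: two small Cauchy integrals.} For $x\notin[0,\infty)$ let
\[
N_\nu(x)=\frac{e^{R_2x}}{2\pi i}\int_0^\infty\frac{e^{-R_2s}y_\nu(s)}{s-x}\dd s .
\]
This function has continuous boundary values on both sides of $(0,\infty)$, and its jump is $y_\nu$. We insert
\[
\frac1{s-x}=\sum_{j<k}\frac{x^j}{s^{j+1}}+\frac{x^ks^{-k}}{s-x}.
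\]
Since $y_\nu$ and $y_\nu'$ are small, the function $s^{-k}e^{-R_2s}y_\nu(s)$, extended by zero, has norm at most $C^{k+1}(k!)^2$ in $L^1(\mathbb{R})$ and in $C^1(\mathbb{R})$. These two norms bound its Cauchy integral uniformly. The resulting Gevrey expansion is preserved by multiplication by the entire function $e^{R_2x}$ (see~\cite{B}). So there are numbers $b_{\nu,j}$ such that, for every $k$,
\begin{equation}\label{eq:gev}
\Big|N_\nu(x)-\sum_{j<k}b_{\nu,j}x^j\Big|\le C^{k+1}(k!)^2|x|^k,\qquad|x|\le1 .
\end{equation}

For $x<0$ we have $2\pi iN_\nu(x)=\int_{R_2}^\infty e^{xz}G_\nu(z)\dd z$. Hence
\[
b_{\nu,j}=\frac1{2\pi i\,j!}\int_{R_2}^\infty z^jG_\nu(z)\dd z .
\]
By~\eqref{eq:mom}, the sum $P_\nu(x)=\sum_{j\equiv\nu\ (\mathrm{mod}\ 2)}b_{\nu,j}x^j$ is an entire function. For nonreal $x$ put
\[
\Phi_\nu(x)=N_\nu(x)+(-1)^\nu N_\nu(-x)-2P_\nu(x).
\]
This function satisfies~\eqref{eq:gev} with all coefficients equal to zero, so it is small. Furthermore
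\begin{equation}\label{eq:Phi}
\Phi_\nu(-x)=(-1)^\nu\Phi_\nu(x),\qquad\Phi_\nu(s+i0)-\Phi_\nu(s-i0)=y_\nu(s)\quad(s>0).
\end{equation}

\emph{Step 4: conclusion.} Consider the two half-discs $0<|x|\le x_0$, $0\le\pm\arg x\le\pi$. On each we take the Banach space of the continuous functions, holomorphic in the interior, with finite norm $\sup|u(x)|\exp(c/\sqrt{|x|})$. We choose $c>0$ so small that $\Phi_0$ and $\Phi_1$ belong to these spaces. The operators $V_\nu$ act along rays. By~\eqref{eq:B} their norms are at most $Cx_0^\epsilon$, in these spaces and also in $C[0,x_0]$. We fix $x_0$ so that $Cx_0^\epsilon\le1/4$.

On each half-disc let $u_\nu=(I+V_\nu)^{-1}\Phi_\nu$. By~\eqref{eq:Phi}, the jump of $u_\nu$ across $(0,x_0)$ is $(I+V_\nu)^{-1}y_\nu=y$, \emph{for both values of $\nu$}. So $u_0-u_1$ is holomorphic and small in the slit disc $0<|x|<x_0$, $|\arg x|<\pi$. As a function of $\omega=x^{-1/2}$ it is holomorphic and $O(e^{-c|\omega|})$ in the half-plane $\re\omega>x_0^{-1/2}$. Such a function is zero (Watson's lemma,~\cite{B}). Thus $u_0=u_1=:u$.

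Now $u+V_0u$ is even and $u+V_1u$ is odd. Adding the two corresponding identities we get, for nonreal $x$,
\[
2u(x)=-(V_0u)(x)+(V_0u)(-x)-(V_1u)(x)-(V_1u)(-x).
\]
Let $\|u\|$ be the larger of the norms on the two half-discs. Then $2\|u\|\le\|u\|$, so $u=0$. Hence $\Phi_0$ vanishes near the origin and, by analyticity, in both half-planes. By~\eqref{eq:Phi}, $y+V_0y=0$ on the whole of $(0,\infty)$. This weakly singular Volterra equation has only the zero solution. So $\hat g=r^\beta\hat y=0$.\fin

Theorem~\ref{th:lower} is proved.

\section{When the Gevrey order is larger than three}

We now prove Theorem~\ref{th:upper}. We fix $\rho$ such that
\[
1/\sigma_0<\rho<1/3 .
\]
In Subsection~\ref{ss:bio} we show that a control which vanishes near the final time can be made compatible by a correction in $\cD^{1/\rho}$, and that the correction can be arbitrarily small in a weak norm. In Subsection~\ref{ss:contr} we apply this correction to the controls of the wave equation.

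\subsection{Solution of the compatibility conditions}\label{ss:bio}

\begin{Lemma}\label{le:bio}
For every sufficiently small $\delta>0$ there are scalar functions $\vartheta_k\in\cD$, $k\geq0$, such that $L_k\vartheta_k=1$, $L_j\vartheta_k=0$ for $j\neq k$, and
\[
|\vartheta_k^{(j)}(s)|\le\frac{C_\delta^{j+1}(j!)^{1/\rho}}{(k!)^3},\qquad
\left|\int_0^T\vartheta_k\varphi\dd s\right|\le\frac{C\delta}{(k!)^3}\|\varphi\|_{C^m[0,T]}
\]
for all $j,k$ and all $\varphi\in C^m[0,T]$. The constant $C$ does not depend on $\delta$.
\end{Lemma}

\Proof Constants without the index $\delta$ are independent of $\delta$, and of the polynomial $h$ and the point $v$ introduced below.

\emph{Step 1: a norm on polynomials.} Let $E(u)=\exp(-(-u)^\rho)$ for $u\notin[0,\infty)$. Its continuations to the right half-plane from above and from below are $E_\pm(u)=\exp(-e^{\mp i\pi\rho}u^\rho)$. They satisfy
\begin{equation}\label{eq:Epm}
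|E_\pm(u)|\le\exp(-c_0|u|^\rho)\quad(\re u\geq0),\qquad c_0=\cos(3\pi\rho/2)>0 .
\end{equation}
The positivity of $c_0$ is the reason for the restriction $\rho<1/3$.

Let $\Lambda$ be the line $\re v=-1$. For a polynomial $h(u)=\sum h_ku^k$ put
\[
\|h\|=\sup_{v\in\Lambda}|h(v)E(v)| .
\]
Let $c_1=\cos(\pi\rho/2)$. In the strip $|\re u|\le3$ we have $|E(u)|\asymp\exp(-c_1|u|^\rho)$. The maximum principle, applied to $h(u)\exp(-(\pm(u+1))^\rho)$ in the half-planes $\pm\re(u+1)\geq0$, gives
\begin{equation}\label{eq:PL}
|h(u)|\le C\|h\|e^{|u|^\rho}\ \ (u\in\mathbb{C}),\qquad|h(u)|\le C\|h\|e^{c_1|u|^\rho}\ \ (|\re u|\le3).
\end{equation}
Cauchy's inequality on $|u|=k^{1/\rho}$ then gives, for $\delta\le1/e$,
\begin{equation}\label{eq:coef}
\delta^k|h_k|\le C\|h\|(k!)^{-3}.
\end{equation}

\emph{Step 2: test functions.} For $v\in\Lambda$ and $\re r\geq R-1$ let
\[
\Theta_v(r)=\frac\delta{2\pi i}\,\frac{E_+(\delta r)-E_-(\delta r)}{(\delta r-v)J(r)} .
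\]
By~\eqref{eq:Epm}, $|\Theta_v(r)|\le C\delta|r|^\beta\exp(-c_0|\delta r|^\rho)$. Let $\omega_v$ be the inverse Laplace transform of $r^{-m}\Theta_v(r)$, computed on $\re r=R-1$. It is smooth on $\mathbb{R}$ and zero for $s\le0$. Since $m\geq\beta+1$, Plancherel's theorem gives $\|e^{-(R-1)s}\omega_v\|_{L^2}\le C\delta$.

Fix a function $\chi$ of Gevrey order $2$, equal to $1$ for $s\le T/2$ and to $0$ for $s\geq T$. Let $g_v=\chi\,\omega_v^{(m)}\in\cD$. The decay of $\Theta_v$ gives the first of the following estimates, and $m$ integrations by parts give the other two:
\begin{gather}
|g_v^{(j)}(s)|\le C_\delta^{j+1}(j!)^{1/\rho},\qquad\left|\int_0^Tg_v\varphi\dd s\right|\le C\delta\|\varphi\|_{C^m[0,T]},\label{eq:gv}\\
|\hat g_v(r)-\Theta_v(r)|\le C\delta r^me^{-rT/2}\qquad(r\geq R).\label{eq:cut}
\end{gather}
By dominated convergence, $v\mapsto g_v$ is continuous with values in $C^\infty[0,T]$ and tends to zero as $|v|\to\infty$.

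\emph{Step 3: the test functions almost evaluate polynomials.} Put $L^h=\sum_kh_k\delta^kL_k$. We claim that
\begin{equation}\label{eq:eval}
|L^hg_v-h(v)E(v)|\le C\delta\|h\|,\qquad v\in\Lambda .
\end{equation}

Write $h(u)=h_{\rm e}(u^2)+uh_{\rm o}(u^2)$. For $\re u\geq\delta R$ let
\[
\tilde h(u)=\int_0^1\Big[h_{\rm e}\big(\delta^2q_\tau(u/\delta)\big)+uh_{\rm o}\big(\delta^2q_\tau(u/\delta)\big)\Big]\dd\tau .
\]
This function is holomorphic and has polynomial growth. We first compare it with $h$. Let $h^*(u)$ be the maximum of $|h|$ on the two discs of radius $2$ centered at $\pm u$. Every $\zeta$ in the disc $|\zeta-u^2|\le(1+|u|)/2$ has a square root $z$ with $|z-u|\le1$, and
\[
h_{\rm e}(\zeta)+uh_{\rm o}(\zeta)=\frac{h(z)+h(-z)}2+u\,\frac{h(z)-h(-z)}{2z}.
\]
The right side is bounded by $Ch^*(u)$; when $|z|<1/2$ one applies the maximum principle to the last quotient. On the other hand,
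\[
|\delta^2q_\tau(u/\delta)-u^2|\le C\delta(1+|u|)^{1-\epsilon}.
\]
So, for small $\delta$, the Schwarz lemma in the variable $\zeta$ gives
\begin{equation}\label{eq:htilde}
|\tilde h(u)-h(u)|\le C\delta(1+|u|)^{-\epsilon}h^*(u).
\end{equation}

By~\eqref{eq:Lk},
\[
L^hg_v=\int_R^\infty\tilde h(\delta r)J(r)\hat g_v(r)\dd r+\sum_kh_k\delta^kL_k^0g_v .
\]
The sum is $O(\delta\|h\|)$, by~\eqref{eq:coef} and by~\eqref{eq:gv} with $\varphi=e^{ps}$. From~\eqref{eq:PL} and~\eqref{eq:htilde} we have $|\tilde h(\delta r)|\le C\|h\|e^{r^\rho}$. So~\eqref{eq:cut} lets us replace $\hat g_v$ by $\Theta_v$, and
\[
L^hg_v=\frac1{2\pi i}\int_{\delta R}^\infty\tilde h(u)\frac{E_+(u)-E_-(u)}{u-v}\dd u+O(\delta\|h\|).
\]
Cauchy's formula in the plane slit along $[0,\infty)$ reads
\[
h(v)E(v)=\frac1{2\pi i}\int_0^\infty h(u)\frac{E_+(u)-E_-(u)}{u-v}\dd u ,
\]
and here the interval $[0,\delta R]$ contributes $O(\delta\|h\|)$.

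It remains to estimate the two integrals of $(\tilde h-h)E_\pm/(u-v)$ over $[\delta R,\infty)$. By~\eqref{eq:Epm} we can deform the path into $[\delta R,1]$ followed by the ray $1\pm i[0,\infty)$, with the sign of $E_\pm$. On the new path $|E_\pm(u)|\le Ce^{-c_1|u|^\rho}$ and, by~\eqref{eq:PL}, $h^*(u)\le C\|h\|e^{c_1|u|^\rho}$. So~\eqref{eq:htilde} bounds each integral by
\[
C\delta\|h\|\left(1+\int_{\mathbb{R}}\frac{\dd t}{(1+|t|)^\epsilon(1+|t-\im v|)}\right).
\]
By H\"older's inequality the last integral is bounded independently of $v$. This proves~\eqref{eq:eval}.

\emph{Step 4: duality.} For small $\delta$, \eqref{eq:eval} implies $\|h\|\le2\sup_{v}|L^hg_v|$. So the map which sends $h$ to the function $v\mapsto L^hg_v$ embeds the polynomials in $C_0(\Lambda)$. By~\eqref{eq:coef}, the functional $h\mapsto\delta^kh_k$ has norm at most $C(k!)^{-3}$ on the image. The theorems of Hahn--Banach and Riesz give a measure $\mu_k$ on $\Lambda$, of total variation at most $C(k!)^{-3}$, such that
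\[
\int_\Lambda L^hg_v\dd\mu_k(v)=\delta^kh_k\qquad\mbox{for every }h .
\]
Let $\vartheta_k=\int_\Lambda g_v\dd\mu_k(v)$. The choice $h=u^j$ gives the values of $L_j\vartheta_k$, and the estimates follow from~\eqref{eq:gv}.\fin

Now let $g\in L^2(0,T;U)$ satisfy $\|F(p)\|\le Ne^{-c|p|}$ on $\Sigma$. Then $\|L_kg\|\le NC^{k+1}k!$. So the series
\[
\cQ_\delta g=\sum_{k\geq0}\vartheta_k\,L_kg
\]
converges with all its derivatives, and \emph{$g-\cQ_\delta g$ is compatible}. Lemma~\ref{le:bio} gives, with constants which depend on $c$,
\begin{equation}\label{eq:corr}
\|(\cQ_\delta g)^{(j)}(s)\|\le NC_\delta^{j+1}(j!)^{1/\rho},\qquad
\left|\int_0^T\langle\cQ_\delta g,\varphi\rangle\dd s\right|\le CN\delta\|\varphi\|_{C^m([0,T];U)} .
\end{equation}

\subsection{Controllability with compatible controls}\label{ss:contr}

By a \emph{weight} we mean one of the functions
\[
W(\lambda)=(1+|\lambda|)^k\quad(k\in\mathbb{Z}),\qquad W(\lambda)=\exp(a|\lambda|^{1/\sigma})\quad(a>0,\ \sigma\geq\sigma_0).
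\]
The space $l^2_W$ has the norm $\|\bc\|_W=\|\{W(\lambda_n)c_n\}\|_{l^2}$. Its dual for the pairing $\sum a_nc_n$ is $l^2_{1/W}$. Let $t_0=(T-T_0)/4$. The next lemma concerns only the wave equation and is proved in the Appendix.

\begin{Lemma}\label{le:wave}
There is a bounded operator $\cR:l^2\to L^2(0,T;U)$ such that $\Mo_E\cR=I$ and $\cR\bc$ is supported in $[t_0,T-t_0]$. For every weight $W$ and every $\bc\in l^2\cap l^2_W$, the transform $F$ of $\cR\bc$ satisfies
\begin{gather}
\|\{F_n^*\}\|_W^2+\int_{\mathbb{R}}W(\lambda)^2\|F(i\lambda)\|^2\dd\lambda\le C_W\|\bc\|_W^2,\label{eq:R1}\\
\|F(p)\|\le C_W\|\bc\|_W\,e^{-t_0|p|}\qquad(p\in\Sigma).\label{eq:R2}
\end{gather}
\end{Lemma}

We fix one small value of $\delta$, write $\cQ$ for the corresponding correction, and define
\[
\To=\Mo(I-\cQ)\cR .
\]

\begin{Lemma}\label{le:fred}
The range of $\To:l^2\to l^2$ is closed and has finite codimension, and its annihilator consists of rapidly decreasing sequences. If $W\geq1$ is a weight, $\bd\in l^2$ and $\To\bd\in l^2_W$, then $\bd\in l^2_W$.
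\end{Lemma}

\Proof Let $W$ be any weight, $\bc\in l^2\cap l^2_W$ and $g=(I-\cQ)\cR\bc$. By~\eqref{eq:R2} and~\eqref{eq:corr}, the transform of $\cQ\cR\bc$ is bounded by $C\|\bc\|_We^{-c|p|^\rho}$ for $\re p\le3R$. Since $g$ is compatible, Lemma~\ref{le:comp} gives $\|Y_ng\|\le C\|\bc\|_We^{-c'|\lambda_n|^\rho}$. These exponentials decay faster than any weight grows, because $\rho>1/\sigma_0$. So~\eqref{eq:split} and~\eqref{eq:R1} imply
\[
\big\|\{|\lambda_n|^\epsilon(\To\bc-\bc)_n\}\big\|_W\le C\|\bc\|_W .
\]
Thus $\To$ induces on $l^2_W$, by restriction or by continuous extension, a compact perturbation of the identity.

Let $\mathcal{K}_W\subset l^2_W$ be its kernel. Let $\mathcal{K}'_W$ be the annihilator of its range, that is, the set of $\ba\in l^2_{1/W}$ such that $\sum a_n(\To\bc)_n=0$ for all finitely supported $\bc$. The two spaces have the same finite dimension. When $W$ increases, $\mathcal{K}_W$ can only shrink and $\mathcal{K}_W'$ can only grow. Every weight is either $\geq1$ or $\le1$, so $\mathcal{K}_W=\mathcal{K}_1$ and $\mathcal{K}_W'=\mathcal{K}_1'$.

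The weights $(1+|\lambda|)^{-k}$ now show that the elements of $\mathcal{K}'_1$ decrease rapidly. Finally let $W\geq1$, $\bd\in l^2$ and $\To\bd\in l^2_W$. Since $\To\bd$ is annihilated by $\mathcal{K}_1'=\mathcal{K}_W'$, we have $\To\bd=\To\bd'$ for some $\bd'\in l^2_W$. Then $\bd-\bd'\in\mathcal{K}_1=\mathcal{K}_W\subset l^2_W$.\fin

The finitely many directions which $\To$ may miss are reached by Gevrey controls. Let $\cG$ be the space of all the compatible $g\in\cD^{1/\rho}$. By~\eqref{eq:split} and Lemma~\ref{le:comp}, $\Mo\cG\subset l^2_W$ for every weight.

\begin{Lemma}\label{le:onto}
We have $\To l^2+\Mo\cG=l^2$.
\end{Lemma}

\Proof The sum is closed, because it contains a closed subspace of finite codimension. Let $\mathcal{N}$ be its annihilator. By Lemma~\ref{le:fred}, $\mathcal{N}$ has finite dimension and its elements decrease rapidly. For any rapidly decreasing $\ba$, Lemma~\ref{le:rep} shows that
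\[
\varphi_{\ba}=\sum_na_nZ_n\Psi_n\in C^m([0,T];U),\qquad\sum_na_n(\Mo g)_n=\int_0^T\langle g,\varphi_{\ba}\rangle\dd s .
\]

Let $\ba\in\mathcal{N}$, and let $g\in\cD^2$ have compact support in $(0,T)$. For \emph{every} small $\delta$ we have $g-\cQ_\delta g\in\cG$. So, by~\eqref{eq:corr},
\[
\int_0^T\langle g,\varphi_{\ba}\rangle\dd s=\int_0^T\langle\cQ_\delta g,\varphi_{\ba}\rangle\dd s=O(\delta).
\]
We let $\delta\to0$. The functions $g$ under consideration are dense in $L^2(0,T;U)$, hence $\varphi_{\ba}=0$. The converse is obvious, so $\mathcal{N}$ is the space of the rapidly decreasing $\ba$ with $\varphi_{\ba}=0$.

We finish with the invariance argument of Bardos, Lebeau and Rauch~\cite{BLR}. From $(q+\lambda_n^2)\hat Z_n=p+i\lambda_n$ we get
\[
Z_n+\lambda_n^2\,\zeta_0*Z_n=\zeta_0'+i\lambda_n\zeta_0 .
\]
Let $\ba\in\mathcal{N}$ and $\ba'=\{\lambda_n^2a_n\}$. Multiplying by $a_n\Psi_n$ and summing, we find on $[0,T]$
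\[
\zeta_0*\varphi_{\ba'}=\zeta_0'\sum_na_n\Psi_n+i\zeta_0\sum_n\lambda_na_n\Psi_n .
\]
The left side is $O(s^2)$ as $s\to0$, while $\zeta_0(0)=0$ and $\zeta_0'(0)=1$. Therefore
\begin{equation}\label{eq:sums}
\sum_na_n\Psi_n=0,\qquad\sum_n\lambda_na_n\Psi_n=0 ,
\end{equation}
and $\zeta_0*\varphi_{\ba'}=0$. Two differentiations give $\varphi_{\ba'}+\zeta_0''*\varphi_{\ba'}=0$, so $\varphi_{\ba'}=0$ and $\ba'\in\mathcal{N}$.

If $\mathcal{N}\neq\{0\}$, the map $\ba\mapsto\ba'$ has an eigenvector $\ba\in\mathcal{N}$. It is supported on the indices with $\lambda_n=\pm\lambda$, for a single $\lambda>0$. By~\eqref{eq:sums}, the sums of $a_n\Psi_n$ over $\lambda_n=\lambda$ and over $\lambda_n=-\lambda$ both vanish. Then $\ba$ annihilates the range of $\Mo_E$, which is $l^2$. This is impossible.\fin

\noindent{\bf Proof of Theorem~\ref{th:upper}.} By Lemmas~\ref{le:fred} and~\ref{le:onto} there is a finite dimensional space $\cG_1\subset\cG$ such that $(\bd,g_1)\mapsto\To\bd+\Mo g_1$ maps $l^2\times\cG_1$ onto $l^2$. Let $\bc\mapsto(\bd,g_1)$ be a bounded linear right inverse. To the target $\bc$ we associate
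\[
g=\cR\bd+(g_1-\cQ\cR\bd),\qquad f(t)=g(T-t).
\]
Then $\Mo g=\bc$, and $f$ depends linearly and continuously on $\bc$.

The term in parentheses belongs to $\cD^{1/\rho}\subset\cD^{\sigma_0}$, and $\cR\bd$ vanishes outside $[t_0,T-t_0]$. Since $1/\rho<\sigma_0$, item~3 follows from~\eqref{eq:taylor}.

Suppose that $\bc\in l^2_W$ for a weight $W\geq1$. Then $\To\bd=\bc-\Mo g_1\in l^2_W$, and $\bd\in l^2_W$ by Lemma~\ref{le:fred}. By~\eqref{eq:R1}, the Fourier transform of $\cR\bd$ multiplied by $W$ is square integrable. For $W=(1+|\lambda|)^k$ this gives $\cR\bd\in H^k_0(0,T;U)$. For $W=\exp(a|\lambda|^{1/\sigma})$ it gives $\cR\bd\in\cD^\sigma$. Items~1 and~2 follow.\fin

In Corollary~\ref{cor}, necessity is Theorem~\ref{th:lower}. Sufficiency is Theorem~\ref{th:upper}, with $\sigma_0=\sigma$ in item~1 and $\sigma_0=1+1/\gamma$ in item~2.

\section*{Appendix}

We prove Lemma~\ref{le:wave}. Each frequency band of the target is treated separately, and its control is then localized in the same band. For frequency localization of wave controls compare~\cite{DL}.

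A translation in time multiplies each component of $\Mo_Eg$ by a number of modulus one. The interval $(2t_0,T-2t_0)$ has length $T_0$. So $\Mo_E$ has a bounded right inverse $\cR_0:l^2\to L^2(2t_0,T-2t_0;U)$.

Let $\psi\geq0$ be of Gevrey order $2$, supported in $|s|\le\min(t_0,1)$, with integral $1$. The function $\Xi(p)=\int e^{ps}\psi(s)\dd s$ satisfies
\[
|\Xi(p)|\le C\exp\big(t_0|\re p|-c|\im p|^{1/2}\big),\qquad|\Xi(i\lambda)|\geq\cos1\quad(|\lambda|\le1).
\]
Let $\bc$ be finitely supported. For $j\in\mathbb{Z}$ define $\bc^j$ by $c^j_n=c_n/\Xi(i\lambda_n-ij)$ if $j\le\lambda_n<j+1$, and $c_n^j=0$ otherwise. Then $\sum_jW(j)^2\|\bc^j\|_{l^2}^2\le C\|\bc\|_W^2$. Put
\[
\cR\bc=\sum_j(e^{-ijs}\psi)*\cR_0\bc^j .
\]
This function is supported in $[t_0,T-t_0]$. Its transform is $F(p)=\sum_j\Xi(p-ij)F_j(p)$, where $F_j$ is the transform of $\cR_0\bc^j$. Since $\langle F_j(i\lambda_n),\Psi_n\rangle=c_n^j$, we have $\Mo_E\cR\bc=\bc$.

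Every weight satisfies $W(\lambda)\le CW(j)\exp(|\lambda-j|^{1/3})$. So, for $|p-i\lambda|\le1$,
\[
W(\lambda)|\Xi(p-ij)|\le CW(j)\exp(-c|\lambda-j|^{1/2}).
\]
The Cauchy--Schwarz inequality in $j$ gives
\begin{align*}
W(\lambda_n)^2(F_n^*)^2&\le C\sum_jW(j)^2\big((F_j)_n^*\big)^2,\\
W(\lambda)^2\|F(i\lambda)\|^2&\le C\sum_jW(j)^2\|F_j(i\lambda)\|^2 .
\end{align*}
We sum the first inequality over $n$ using Lemma~\ref{le:rep}, and we integrate the second using Plancherel's theorem. This gives~\eqref{eq:R1}.

On $\Sigma$ we have $\|F_j(p)\|\le C\|\bc^j\|_{l^2}e^{-2t_0|p|}$ and $|\Xi(p-ij)|\le C\exp(t_0|p|-c|j|^{1/2})$. Summation over $j$ gives~\eqref{eq:R2}. The case $W=1$ of~\eqref{eq:R1} shows that $\cR$ extends to $l^2$, and the estimates pass to the limit.\fin

Given $\sigma>1$, one may take $\psi$ of Gevrey order strictly between $1$ and $\sigma$. The same computation then gives~\eqref{eq:R1} for $W=\exp(a|\lambda|^{1/\sigma})$. So the wave equation reaches every target in $X^\sigma$ with a control in $\cD^\sigma$ which vanishes near $T$. The thresholds in Corollary~\ref{cor} are therefore due entirely to the memory.

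\end{document}
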